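# Estimating More Step-Like Disturbances than Sensors: Exact Condition and Optimal Error for Rare Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter-based disturbance observer (KF-DOB) needs at least as many sensors as disturbances. This paper shows that nonlinear observers do not. We consider a linear time-invariant plant with Gaussian noise. Its disturbance channels are redrawn independently, at unknown Poisson times of rate proportional to $\rho$, from even, bounded, sub-Gaussian densities. As $\rho\to0$, the least mean-square error of a causal observer tends to zero if and only if the KF-DOB is detectable for every *pair* of channels. Two sensors therefore generically suffice for any number of disturbances. When the pairs are detectable but the full model is not, every linear observer has an error floor, whereas an explicit nonlinear observer has error at most $(\kappa+o(1))\sqrt\rho$. This order is optimal when the densities have finite Fisher information. The constant $\kappa$ is optimal when they are Gaussian, even among observers that are told the time and channel of every jump.

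## 1 Introduction

Loads, leaks and contact forces enter a plant through many channels, and usually only a few signals are measured. A basic design question is how many such disturbances can be estimated from a given set of sensors.

The standard answer is one disturbance per sensor. Simultaneous input and state estimation (SISE) uses no disturbance model and needs a rank condition that fails when disturbances outnumber sensors (Kitanidis, 1987; Gillijns and De Moor, 2007). The KF-DOB assigns an integrator to each disturbance, and the augmented model is then undetectable (Muske and Badgwell, 2002; Pannocchia and Rawlings, 2003). Bitmead et al. (2019) and Li et al. (2024) connected the two estimators. Li et al. also studied the bias-variance trade-off of the KF-DOB under step-like disturbances, and showed in simulations that correntropy and multiple-model observers improve it. Their examples have a single disturbance.

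Several lines of work indicate that jumps carry information that linear filters discard. The signature of an abrupt fault identifies its source (Beard, 1971; Willsky and Jones, 1976), and two mixtures can separate many sparse sources (Bofill and Zibulevsky, 2001). Sparse inputs of linear systems can be recovered from few outputs (Sefati et al., 2015; Chakraborty et al., 2023; see the survey of Ballotta et al., 2026). In our problem, however, every channel is active at all times, and small errors in the recovered jumps accumulate.

The closest results are in small-noise filtering. Khasminskii and Zeitouni (1996) obtained an error of order $\rho\log(1/\rho)$ for slow finite-state chains whose states have distinct outputs. Van Handel (2009) characterized when the error vanishes for a general ergodic Markov signal. His criterion for finite chains requires different jumps from the same state to produce different outputs, which is the analogue of our pairwise condition. To our knowledge, no optimal error rate is known when a continuum of disturbance values produces the same steady output.

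This paper determines that rate. Summing the identified jumps tracks the invisible part of the disturbance, but the sum drifts. Averaging over past levels removes the drift, but adds variance. The optimal error is the balance between these effects. Under Assumptions 1 and 2 below, and as $\rho\to0$, the contributions are as follows.

- **Theorem 1** gives an error floor for linear observers when the KF-DOB is undetectable, and for all causal observers when some pair of channels is undetectable.
- **Theorem 2** gives a lower bound of order $\sqrt\rho$ in the remaining undetectable case, for levels with finite Fisher information.
- **Algorithm 1** and **Theorem 3** attain this order, and attain the exact constant for Gaussian levels. **Corollary 1** states the resulting necessary and sufficient condition.

Section 2 sets up the problem, Section 3 derives the limits, and Section 4 constructs the observer. Section 5 gives an example and Section 6 concludes. Proofs are in the Appendix.

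*Notations*: $|\cdot|$ is the Euclidean norm of a vector, or the size of an interval. The $i$-th unit vector is $e_i$. Constants $C$ may change from line to line and do not depend on $\rho$ or $k$.

## 2 Preliminaries

### 2.1 Plant and Disturbance Model

Consider
$$x_k=Fx_{k-1}+Gd_{k-1}+w_k,\qquad y_k=Hx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $d_k\in\mathbb R^p$ and $p\ge2$.

**Assumption 1.** The noises $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are white, with $R\succ0$. The pair $(F,H)$ is detectable and $(F,Q^{1/2})$ is stabilizable. The initial state is Gaussian with known mean and covariance $P_\infty$, the steady-state posterior covariance of the Kalman filter for $d=0$. The initial state, the two noises and $d$ are independent.

**Assumption 2.** The channels are independent. Channel $i$ has a Poisson process of *points* with rate $\rho\lambda_i>0$. At time zero and at each point, it draws an independent *level* from a density $\pi_i$ and holds that level until its next point. The vector $d_k$ collects the levels at time $k$. Each $\pi_i$ is even, bounded and sub-Gaussian, with variance $\sigma_i^2$.

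No minimum spacing between jumps and no minimum jump size is assumed.

### 2.2 Innovation Form

Let $K$ and $S$ be the steady-state gain and innovation covariance of the Kalman filter for $d=0$. The matrix $\bar F=F(I-KH)$ is Schur stable. Run this filter on (1), and let $\nu_k$ be $S^{-1/2}$ times its innovation. Put
$$\Gamma_j=S^{-1/2}H\bar F^j(I-\bar F)^{-1}G,\qquad \Gamma=\Gamma_0=[\gamma_1,\dots,\gamma_p].$$

**Lemma 1.** *The sequences $y_{1:k}$ and $\nu_{1:k}$ determine each other affinely, and*
$$\nu_k=\Gamma d_k-\sum_{j=0}^k\Gamma_j(d_{k-j}-d_{k-j-1})+\varepsilon_k, \tag{2}$$
*where $d_{-1}=0$ and the $\varepsilon_k$ are i.i.d. $\mathcal N(0,I)$, independent of $d$. Moreover, $\Gamma d=0$ if and only if $(I-F)x=Gd$ and $Hx=0$ for some $x$.*

The proof is in Appendix 7.1. We call the sum in (2) the *transient*. Since $\Gamma_j$ decays geometrically, the $\ell^1$ and $\ell^2$ norms of the transient are at most $C$ times those of the increments of $d$.

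### 2.3 Problem Description

By Lemma 1 and the Hautus test, the KF-DOB model is detectable exactly when $\operatorname{rank}\Gamma=p$. We call the plant **pairwise detectable** if any two columns of $\Gamma$ are linearly independent. Equivalently, with $G_i$ the columns of $G$,
$$\operatorname{rank}\begin{bmatrix}I-F&G_i&G_j\\H&0&0\end{bmatrix}=n+2\qquad\text{for all }i\ne j.$$

Define
$$\mathrm{MSE}^*(\rho)=\inf\ \limsup_{k\to\infty}E|\hat d_k-d_k|^2,$$
where the infimum is over all observers with $\hat d_k$ a function of $y_{1:k}$. Let $\mathrm{MSE}^{\rm lin}(\rho)$ be the infimum over affine, possibly time-varying, observers. These include the KF-DOB with any deterministic tuning. We ask when $\mathrm{MSE}^*(\rho)\to0$, and how fast. Table 1 summarizes the answer.

**Table 1.** Optimal errors as $\rho\to0$.

| Plant | Linear observers | All causal observers |
|---|---|---|
| $\operatorname{rank}\Gamma=p$ | tends to zero | $o(\sqrt\rho)$ |
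| Pairwise detectable, $\operatorname{rank}\Gamma<p$ | positive floor | $\Theta(\sqrt\rho)$ for finite Fisher information |
| Not pairwise detectable | positive floor | positive floor |

Assumptions 1 and 2 are in force from now on.

## 3 Fundamental Limits

### 3.1 Two Error Floors

**Theorem 1.**

*(a) If $\operatorname{rank}\Gamma<p$, then $\liminf_{\rho\to0}\mathrm{MSE}^{\rm lin}(\rho)>0$.*

*(b) If the plant is not pairwise detectable, then $\liminf_{\rho\to0}\mathrm{MSE}^*(\rho)>0$.*

The proof is in Appendix 7.2.

### 3.2 The Drift Matrix

Suppose the plant is pairwise detectable and $r=\dim\ker\Gamma\ge1$. Let the columns of $U\in\mathbb R^{p\times r}$ be an orthonormal basis of $\ker\Gamma$. In this subsection we use *slow time*, in which channel $i$ has rate $\lambda_i$, and extend the points to the whole line.

For an interval $\mathcal T$ and $c\in\mathbb R^p$, define
$$\mathcal E_{\mathcal T}(c)=\min\Big\{\int_{\mathcal T}|\Phi'|^2:\ \gamma_i^T\Phi(t)=c_i\text{ at every point }t\in\mathcal T\text{ of channel }i,\ \text{for all }i\Big\}. \tag{3}$$
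The minimum is over absolutely continuous $\Phi:\mathcal T\to\operatorname{ran}\Gamma$.

The motivation is as follows. The constraint makes each jump of $c^Td$ equal to $\Phi^T$ times the jump of the visible signal $\Gamma d$. Summation by parts then estimates the total change of $c^Td$ by weighting the innovations with $-\Phi'$. Apart from end effects, the noise variance of this estimate is $\rho\int|\Phi'|^2$.

We also need a version with pinned ends. Let $\mathcal T'$ be the concentric interval three times as long as $\mathcal T$. Let $\mathcal E^0_{\mathcal T}(c)$ be the least value of $\int_{\mathcal T'}|\Phi'|^2$ over paths that vanish at the ends of $\mathcal T'$ and satisfy $\gamma_i^T\Phi(t)=c_i1_{\mathcal T}(t)$ at all points of channel $i$ in $\mathcal T'$, for all $i$.

**Lemma 2.**

*(a) There is a matrix $\mathcal D\succ0$ such that*
$$\lim_{B\to\infty}\frac{E\,\mathcal E_{[0,B]}(c)}B=\sup_{B>0}\frac{E\,\mathcal E_{[0,B]}(c)}B=c^TU\mathcal DU^Tc.$$

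*(b) Let $|\mathcal T|=B$, and let $\mathcal S$ be the event that each channel has a point in every subinterval of $\mathcal T'$ of length $Z\ge1$. If $Z/B\to0$, then*
$$E\big[(\mathcal E^0_{\mathcal T}(c)-\mathcal E_{\mathcal T}(c))1_{\mathcal S}\big]=o(B)|c|^2.$$

The proof is in Appendix 7.3. The construction is a cell problem of the kind used in stochastic homogenization (Dal Maso and Modica, 1986). We have no closed form for $\mathcal D$, but each instance of (3) is a small banded quadratic program.

### 3.3 Lower Bound on the Error

For positive weights $a_1,\dots,a_p$, set $M=U^T\operatorname{diag}(\lambda_ia_i)U$. Let $P\succ0$ solve the Riccati equation
$$PMP=\mathcal D,\qquad\text{that is,}\qquad P=M^{-1/2}(M^{1/2}\mathcal DM^{1/2})^{1/2}M^{-1/2}. \tag{4}$$
Write $\kappa_\sigma=\operatorname{tr}P$ for $a_i=\sigma_i^{-2}$. Write $\kappa_J=\operatorname{tr}P$ for $a_i=J_i$, where $J_i=\int(\pi_i')^2/\pi_i$ is the Fisher information.

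**Theorem 2.** *Suppose the plant is pairwise detectable, $\operatorname{rank}\Gamma<p$, and every $\pi_i$ is absolutely continuous with $J_i<\infty$. Then*
$$\liminf_{\rho\to0}\ \rho^{-1/2}\,\mathrm{MSE}^*(\rho)\ge\kappa_J>0.$$
*The bound also holds for observers that are told all points and their channels.*

The proof is in Appendix 7.4.

## 4 Remedy

### 4.1 Building Blocks

Pairwise detectability gives an odd Lipschitz map $\psi:\mathbb R^m\to\mathbb R^p$ with $\psi(a\gamma_i)=ae_i$ for all $a$ and $i$. For example, with $C$ large enough, take
$$\psi_i(x)=\operatorname{sgn}(\gamma_i^Tx)\Big(|\gamma_i^Tx|/|\gamma_i|^2-C\operatorname{dist}(x,\mathbb R\gamma_i)\Big)_+ .$$

To *clamp* a vector by a list of closed balls means to project it onto each ball in turn, in order of increasing radius. This is a form of the method of Lepski (1990). Call a ball *wrong* if it does not contain the quantity being estimated.

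**Lemma 3.** *Let $w_j$ be the largest error of the centre of a wrong ball with index at least $j$, with $w_j=0$ if there is none. The error after clamping is at most the larger of the initial error and $2w_1$. For each $j$, it is also at most $2\max(r_j,w_j)$, where $r_j$ is the $j$-th radius.*

Indeed, projection onto a ball that is not wrong cannot increase the error, and leaves it at most twice the radius. Projection onto a wrong ball leaves it at most twice the error of the centre.

### 4.2 The Observer

Take $M$ and $P$ from (4) with $a_i=\sigma_i^{-2}$, and put
$$\Pi=M^{-1}U^T\operatorname{diag}(\lambda_i/\sigma_i^2).$$
Since $\Pi U=I$, there is a matrix $Y$ with $Y\Gamma=I-U\Pi$. Thus $d=U\Pi d+Y\Gamma d$.

Let $L=\ln(1/\rho)$, $\Lambda=\rho^{-0.001}$ and $\bar b=\lceil\rho^{-1/2}\rceil$. Choose powers of two $N$ and $\ell_0$ with
$$L^4\le B:=\rho N<2L^4,\qquad \rho^{-0.1}\le\ell_0<2\rho^{-0.1}.$$

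At time $k$, put $k_b=k-bN$. *Block* $b$ is $(k_{b+1},k_b]$, so larger indices are older. Its *window* consists of blocks $b-1,b,b+1$, with block $-1$ omitted. Write
$$\theta_b=\Pi d_{k_b},\qquad\Delta_b=\theta_b-\theta_{b+1}.$$
Let $\bar\nu_\ell(t)$ be the mean of $\nu$ over $(t-\ell,t]$. Scales $\ell$ are powers of two, at most $N$. Let $[x]_a=x$ if $|x|>a$, and $[x]_a=0$ otherwise.

**Algorithm 1.** The output is zero until $k>(\bar b+5)N$. If $r=0$, only Step 6 is used.

**Step 1: Coarse increments.** For $0\le b\le\bar b$ and each scale $\ell$, compute
$$T_{b,\ell}=\Pi\sum_{t}\psi\big([\bar\nu_\ell(t+\ell)-\bar\nu_\ell(t)]_{\Lambda/\sqrt\ell}\big),\qquad t=k_{b+1},\,k_{b+1}+\ell,\dots,k_b-\ell.$$
Let $\mathcal B_{b,\ell}$ be the ball with centre $T_{b,\ell}$ and radius $\Lambda^2/\sqrt\ell$. Obtain $\hat\Delta_0$ by clamping the origin by all $\mathcal B_{0,\ell}$.

**Step 2: Detection** (for $1\le b\le\bar b$). Call $t\in k+\ell_0\mathbb Z$ *active* if $|\bar\nu_{\ell_0}(t+\ell_0)-\bar\nu_{\ell_0}(t)|>\rho^{0.04}$. A time $t$ in the window, at least $2\ell_0$ from its ends, is a *detection* if $t$ is active and $t-\ell_0$ is not. Its *channel* and *amplitude* are the index and value of the first entry of largest modulus in
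$$\psi\big(\bar\nu_{\ell_0}(t+2\ell_0)-\bar\nu_{\ell_0}(t-\ell_0)\big).$$

**Step 3: Refined increments.** Let $t_1<\dots<t_h$ be the detections, $i_j$ their channels, and $t_0,t_{h+1}$ the ends of the window. For $\tilde c\in\mathbb R^r$ and $c=\Pi^T\tilde c$, solve
$$\min\sum_{j=0}^h\frac{|\Phi_{j+1}-\Phi_j|^2}{t_{j+1}-t_j}\quad\text{s.t.}\quad\Phi_0=\Phi_{h+1}=0,\quad\gamma_{i_j}^T\Phi_j=c_{i_j}1\{t_j\in\text{block }b\}. \tag{5}$$
The minimizer is linear in $\tilde c$. With $\bar\nu^{(j)}$ the mean of $\nu$ over $(t_j,t_{j+1}]$, define $\tilde\Delta_b$ by
$$\tilde c^T\tilde\Delta_b=-\sum_{j=0}^h(\Phi_{j+1}-\Phi_j)^T\bar\nu^{(j)}.$$
Let $\hat g_b$ be the least spacing in the list of detections and block boundaries of the window. Obtain $\hat\Delta_b$ by clamping $\tilde\Delta_b$ by the balls $\mathcal B_{b,\ell}$ with $\ell\le\max(1,\hat g_b/4)$.

**Step 4: Anchors.** Let $a_1,\dots,a_q$ be the successive amplitudes detected in channel $i$ within block $b$. Form the vector whose $i$-th entry is $q^{-1}\sum_j(j-1)a_j$, or zero if $q=0$. Multiply it by $\Pi$ and project onto the ball of radius $\Lambda$ about the origin. Call the result $o_b$.

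**Step 5: Fusion.** Put $z_b=o_b+\sum_{a=0}^{b-1}\hat\Delta_a$ and $A=\exp(-B\sqrt\rho\,PM)$. Compute
$$\tilde\theta=\sum_{b=1}^{\bar b}W_bz_b,\qquad W_b=A^{b-1}-A^b\ \ (b<\bar b),\qquad W_{\bar b}=A^{\bar b-1}.$$
Obtain $\hat\theta$ by clamping $\tilde\theta$ by the balls with centre $q^{-1}\sum_{b\le q}z_b$ and radius $\Lambda^2/\sqrt q$, where $q\le\rho^{-0.45}$ runs over powers of two.

**Step 6: Output.** Obtain $\hat s$ by clamping the origin by the balls with centre $\bar\nu_\ell(k)$ and radius $\Lambda/\sqrt\ell$. Output the projection of $U\hat\theta+Y\hat s$ onto the ball of radius $\Lambda$ about the origin.

### 4.3 Optimality

**Theorem 3.** *Suppose the plant is pairwise detectable, and set $\kappa_\sigma=0$ if $\operatorname{rank}\Gamma=p$. As $\rho\to0$, Algorithm 1 satisfies*
$$\limsup_{k\to\infty}E|\hat d_k-d_k|^2\le(\kappa_\sigma+o(1))\sqrt\rho.$$

The proof is in Appendix 7.5.

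**Corollary 1.**

*(a) $\mathrm{MSE}^*(\rho)\to0$ if and only if the plant is pairwise detectable. If $\operatorname{rank}H\ge2$, this holds for every $p$ and Lebesgue-almost every $G$. It never holds with one sensor.*

*(b) If the plant is pairwise detectable, $\operatorname{rank}\Gamma<p$ and all $J_i$ are finite, then $\mathrm{MSE}^*(\rho)=\Theta(\sqrt\rho)$.*

*(c) If, in addition, the levels are Gaussian, then*
$$\mathrm{MSE}^*(\rho)=(\kappa_\sigma+o(1))\sqrt\rho.$$
*Knowing the jump times and channels does not change this leading term.*

This follows from Theorems 1–3, since $J_i=\sigma_i^{-2}$ for Gaussian levels. The generic statement holds because $S^{-1/2}H(I-\bar F)^{-1}$ has the rank of $H$.

**Corollary 2.** *For a pairwise detectable plant, there is a causal state estimator with steady-state mean-square error $\operatorname{tr}P_\infty+O(\sqrt\rho)$.*

The proof is in Appendix 7.6. Note that $\operatorname{tr}P_\infty$ is the error attainable when the disturbances are known.

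**Remark 1.** Algorithm 1 uses the rates and variances of the channels, but not their densities. Hence, for given variances, Gaussian levels are least favourable to leading order.

**Remark 2.** Some knowledge of where the levels are centred is unavoidable. Shifting all levels by a vector in $\ker\Gamma$ changes (2) only by a transient of finite energy.

## 5 Example

Consider three coupled compartments, each with its own load, of which two are measured:
$$F=\begin{bmatrix}a&0&b\\0&a&b\\0&0&a\end{bmatrix},\qquad G=I_3,\qquad H=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad 0<a<1,\ b\ne0.$$
By Lemma 1, $\ker\Gamma$ is spanned by the unit vector $u$ proportional to $(-b,-b,1-a)^T$. No entry of $u$ vanishes, so the plant is pairwise detectable.

SISE is not defined for this plant, and no tuning of the KF-DOB removes its error floor. With Gaussian levels, Corollary 1 gives
$$\mathrm{MSE}^*(\rho)\sim\Big(\frac{\rho\,\mathcal D}{\sum_i\lambda_iu_i^2/\sigma_i^2}\Big)^{1/2}.$$
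If either sensor is removed, every causal observer has an error floor.

## 6 Conclusion

For rare, independently redrawn step disturbances, pairwise detectability replaces detectability as the condition for accurate estimation. Beyond the classical limit, the optimal error has order $\sqrt\rho$ for levels with finite Fisher information, and its constant is given by (4) for Gaussian levels.

The results are asymptotic. The thresholds in Algorithm 1 were chosen for the proof and take effect only at very small $\rho$, and we make no numerical claim at moderate rates. The exact constant for non-Gaussian levels, and the rate for infinite Fisher information, remain open.

## 7 Appendix

### 7.1 Proof of Lemma 1

By linearity, the prediction error of the nominal filter is its value for $d=0$ plus $\sum_{j\ge1}\bar F^{j-1}Gd_{k-j}$. For $d=0$, the normalized innovations are i.i.d. standard Gaussian. Summation by parts gives (2). The innovations recursion is causally invertible.

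Finally, $Hx=0$ implies $\bar Fx=Fx$. The last claim follows on taking $x=(I-\bar F)^{-1}Gd$.

### 7.2 Proof of Theorem 1

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let a random vector $l$ have a density with Fisher information matrix $\mathcal J$, and let $\mathcal Al$ be observed in standard Gaussian noise. For a linear functional $c(l)$, any estimator $\hat c$ and any direction $\delta$,
$$E(\hat c-c(l))^2\ge\frac{c(\delta)^2}{\delta^T\mathcal J\delta+|\mathcal A\delta|^2}\ge2c(\delta)-\delta^T\mathcal J\delta-|\mathcal A\delta|^2. \tag{6}$$

**(a)** The error of an affine observer depends only on first and second moments. We may therefore replace channel $i$ by a Gaussian autoregression with coefficient $\alpha_i=e^{-\rho\lambda_i}$ and variance $\sigma_i^2$.

Take a unit vector $u\in\ker\Gamma$ and the direction $\delta_j=(1-\rho(k-j))_+u$. Its prior information is
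$$\sum_{j,i}\frac{(\delta_{j,i}-\alpha_i\delta_{j-1,i})^2}{\sigma_i^2(1-\alpha_i^2)}=O(1).$$
Its response in (2) is a transient with squared norm $O(\rho)$. Apply (6) to $u^Td_k$.

**(b)** Restrict to the event that $(k-1/\rho,k]$ contains exactly one point. For each channel, the probability that this happens with the point in that channel is positive and independent of $\rho$. Reveal the time of the point and the earlier path of $d$.

Suppose two hypotheses have weights $p_1,p_2$, targets at least $|x|$ apart, and responses at most $C|x|$ apart. Their weighted risk is then at least $\min(p_1,p_2)\,\phi(x)$, where
$$\phi(x)=x^2\Pr\{\mathcal N(0,1)>C|x|/2\}.$$

First let $\gamma_2=\beta\gamma_1$ with $\beta\ne0$, and let $l_1,l_2$ be the old levels. A jump $x$ in channel 1 and a jump $x/\beta$ in channel 2 have responses that differ only by a transient. The risk is therefore at least a positive constant times
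$$\iiint\pi_1(l_1)\pi_2(l_2)\min\{\pi_1(l_1+x),\ \pi_2(l_2+x/\beta)/|\beta|\}\,\phi(x)\,dl_1\,dl_2\,dx.$$
This integral does not depend on $\rho$. It is positive because the autocorrelation of each $\pi_i$ is continuous and positive near zero.

If $\gamma_1=0$, compare the new levels $l$ and $l+x$ of channel 1, for a fixed small $x\ne0$. The same bound gives a positive multiple of $\phi(x)\int\min\{\pi_1(l),\pi_1(l+x)\}\,dl>0$.

### 7.3 Proof of Lemma 2

We first build a path $\Phi^{\rm loc}$ on the whole line with $\gamma_i^T\Phi^{\rm loc}(t)=c_i1_{\mathcal T}(t)$ at the points of channel $i$.

Call a gap between consecutive points *tied* if it is shorter than both neighbouring gaps and contains no end of $\mathcal T$. Two tied gaps never share a point. At both ends of a tied gap, use the minimum-norm solution of the two constraints. It exists by pairwise detectability; if the channels coincide, so do the constraints. At every other point, use the minimum-norm solution of its own constraint. Interpolate linearly.

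All values have norm at most $C|c|$. A tied gap contributes no energy, and any other gap of length $\tau$ contributes at most $C|c|^2/\tau$.

Let $\lambda=\sum_i\lambda_i$. Given its length $\tau$, a typical gap fails to be shorter than both neighbours with probability at most $2\lambda\tau$. The gap covering a fixed time has $E[1/\tau]=\lambda$. Consequently, for every interval $\mathcal V$,
$$E\int_{\mathcal V}|(\Phi^{\rm loc})'|^2\le C(1+|\mathcal V|)|c|^2,\qquad E\int_{\mathbb R\setminus\mathcal T}|(\Phi^{\rm loc})'|^2\le C|c|^2. \tag{7}$$

**(a)** The function $\mathcal E_{\mathcal T}$ is a quadratic form in $c$. Adding a constant to $\Phi$ shows that it depends only on $U^Tc$, so
$$\mathcal E_{\mathcal T}(c)=c^TU\Sigma_{\mathcal T}U^Tc$$
for some $\Sigma_{\mathcal T}\succeq0$. By restriction of paths, it is superadditive in $\mathcal T$. Fekete's lemma and (7) give a finite limit equal to the supremum.

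If $\mathcal T$ contains a point of every channel, then $\mathcal E_{\mathcal T}(c)=0$ forces $\Phi$ to be constant and $c\in\operatorname{ran}\Gamma^T$. Hence $\mathcal D\succ0$.

**(b)** Let $\Phi$ minimize (3), and put $D=\Phi-\Phi^{\rm loc}$ on $\mathcal T$. Then $\gamma_i^TD$ vanishes at the points of channel $i$. The $\gamma_i$ span $\operatorname{ran}\Gamma$, so on $\mathcal S$ the Poincaré inequality gives, in $L^2(\mathcal T)$,
$$\|D\|\le CZ\|D'\|\le2CZ\|(\Phi^{\rm loc})'\|.$$

Put $Z_1=\sqrt{ZB}$. Let $\varphi$ vanish outside $\mathcal T$, rise linearly over a length $Z_1$ at each end of $\mathcal T$, and equal one in between. On $\mathcal S$, the path $\Phi^{\rm loc}+\varphi D$ is admissible for $\mathcal E^0_{\mathcal T}$. Its derivative is $\varphi\Phi'+(1-\varphi)(\Phi^{\rm loc})'+\varphi'D$.

Thus $\sqrt{\mathcal E^0_{\mathcal T}}\le\sqrt{\mathcal E_{\mathcal T}}+X$, where, by (7),
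$$E[X^21_{\mathcal S}]\le C(Z_1+BZ^2/Z_1^2)|c|^2=o(B)|c|^2.$$
Squaring and applying the Cauchy–Schwarz inequality proves (b).

### 7.4 Proof of Theorem 2

Reveal all points and their channels. We apply (6) to the vector of levels, with a direction built from (3).

*One interval.* A minimizer of (3) is piecewise linear, and is constant before the first point and after the last. By the Lagrange conditions, $\Phi'$ jumps by $-\beta_j\gamma_{i_j}$ at the $j$-th point $t_j$, and $\nabla_c\mathcal E_{\mathcal T}=2\sum_j\beta_je_{i_j}$.

Define $\delta_{\mathcal T}(t)=\sum_{t_j\le t}\beta_je_{i_j}$. Each channel of this path changes only at its own points, so the path is a shift of the levels. It starts at zero and satisfies
$$\Gamma\delta_{\mathcal T}=-\Phi',\qquad\delta_{\mathcal T}(+\infty)=U\Sigma_{\mathcal T}U^Tc,\qquad\int|\Gamma\delta_{\mathcal T}|^2=\mathcal E_{\mathcal T}(c). \tag{8}$$

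*Many intervals.* In this proof, $B$ and $\tau_0>0$ are fixed constants. Call an interval of slow length $B$ *nice* if it has at most $1/\tau_0$ points, all at least $\tau_0$ apart. On nice intervals, $\Sigma_{\mathcal T}$ and $|\beta_j|/|c|$ are bounded. The matrix
$$\mathcal D^\circ=B^{-1}E[\Sigma_{\mathcal T}1_{\rm nice}]$$
can be made arbitrarily close to $\mathcal D$ by taking $B$ large and then $\tau_0$ small.

Let $a:(-\infty,0]\to\mathbb R^r$ be smooth with bounded support. Associate the sample time $j$ with $u=\rho^{3/2}(j-k)$. Cover the support by $O(\rho^{-1/2})$ consecutive intervals of slow length $B$, the last ending at $k$. Denote their ends in the variable $u$ by $u_b$, in increasing order.

On interval $b$, use (8) with
$$c=c_b=\sqrt\rho\,U(B\mathcal D^\circ)^{-1}\big(a(u_b)-a(u_{b-1})\big)=O(\rho)$$
if the interval is nice, and use the zero path otherwise. Let $\delta$ be the sum of these paths.

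The contributions of different intervals are independent and are $O(\rho)$. At the end of interval $b$, therefore, $\delta$ has mean $\sqrt\rho\,Ua(u_b)$ and variance $O(\rho^{3/2})$. This value is independent of later points, and $\delta$ varies by $O(\rho)$ within an interval.

With $M=U^T\operatorname{diag}(\lambda_iJ_i)U$, summing over the levels gives
$$E\,\delta^T\mathcal J\delta=\sqrt\rho\int a^TMa\,du+o(\sqrt\rho).$$
The transient has squared norm $O(\rho^{3/2})$. Replacing the sum over samples by an integral also costs $O(\rho^{3/2})$. By (8),
$$E|\mathcal A\delta|^2=\sqrt\rho\int(a')^T(\mathcal D^\circ)^{-1}a'\,du+o(\sqrt\rho).$$

Apply (6) to $\tilde c^TU^Td_k$, conditionally on the points, and take expectations. Let $\rho\to0$ and then $\mathcal D^\circ\to\mathcal D$. The error divided by $\sqrt\rho$ is asymptotically at least
$$2\tilde c^Ta(0)-\int_{-\infty}^0\big(a^TMa+(a')^T\mathcal D^{-1}a'\big)\,du.$$

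Let $a$ approach $e^{PMu}P\tilde c$ through smooth cutoffs. For this function, (4) shows that the integrand is the derivative of $a^TP^{-1}a$. The bound becomes $\tilde c^TP\tilde c$. Summing over an orthonormal basis of $\mathbb R^r$ gives $\kappa_J$.

### 7.5 Proof of Theorem 3

We write $O^*(\cdot)$ for bounds that hold up to a fixed power of $L$. A quantity is *negligible* if it is $O(\rho^a)$ for every $a$. Time is measured in samples. Since $|\hat d_k|\le\Lambda$, events of negligible probability contribute negligibly to the error.

**Part 1: Localization.** Replace $\Gamma_j$ by zero for $j\ge N$. This changes the conditional mean of the innovations in use by a vector of negligible expected norm. It therefore changes their law negligibly in total variation, and we may work with the truncated model.

The *neighbourhood* of block $b$ consists of blocks $b-1,\dots,b+3$, with block $-1$ omitted. Let $\Omega_b$ be the event that the following hold there.

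1. There are at most $L^5$ points, and each channel has a point in every interval of length $L^2/\rho$.
2. Every level drawn has modulus at most $L$.
3. Every set $\mathcal V$ of consecutive samples satisfies $|\sum_{j\in\mathcal V}\varepsilon_j|\le L\sqrt{|\mathcal V|}$.

The complement of $\Omega=\bigcap_{b\le\bar b}\Omega_b$ has negligible probability. On $\Omega_b$, the values of $d$ and $\nu$ in the window depend only on the points, levels and noises of the neighbourhood. These values are $O^*(1)$, and the transient has $\ell^1$ norm $O^*(1)$ in the window. Hence, for every interval $\mathcal V$ in the window,
$$\Big|\sum_{j\in\mathcal V}(\nu_j-\Gamma d_j)\Big|=O^*\big(\sqrt{|\mathcal V|}\big). \tag{9}$$

Let $g_b$ be the least spacing in the list of points and block boundaries of the window. Counting pairs gives
$$\Pr\{g_b\le x\}=O^*(\rho x),\qquad E[1/\max(1,g_b)]=O^*(\rho). \tag{10}$$
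Call block $b\ge1$ *crowded* if $g_b<\rho^{-0.4}$. This has probability $O^*(\rho^{0.6})$. Let $\chi_b$ indicate that $\Omega_b$ holds and block $b$ is not crowded.

**Part 2: Coarse balls.** On $\Omega_b$, we claim that
$$|T_{b,\ell}-\Delta_b|=O^*(\Lambda/\sqrt\ell)\qquad\text{if }\ell=1\text{ or }\ell\le g_b/3. \tag{11}$$

For $\ell=1$, all terms are thresholded to zero, and $\Delta_b=O^*(1)$.

For $\ell\le g_b/3$, a difference of adjacent averages of $d$ involves at most one jump. It is therefore recovered exactly by applying $\psi$ to its image under $\Gamma$. These differences telescope to $d_{k_b}-d_{k_{b+1}}$. At most $2L^5$ terms involve a jump, and each has error $O(\Lambda/\sqrt\ell)$. By (9), the other terms are thresholded to zero. This proves (11).

The same scales give correct balls for $\Gamma d_k$ in Step 6. Put $\eta_0=1_{\Omega_0}(\hat\Delta_0-\Delta_0)$. Lemma 3 and (10) yield
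$$|\eta_0|\le2\Lambda^2,\qquad E|\eta_0|^2=O^*(\Lambda^4\rho),\qquad E\big[|\hat s-\Gamma d_k|^21_{\Omega_0}\big]=O^*(\Lambda^2\rho). \tag{12}$$
This already proves the theorem when $r=0$.

**Part 3: Detections.** Suppose $\chi_b=1$. By (9), the noise at scale $\ell_0$ is $O^*(\rho^{0.05})$. Every active time in the window's detection range is thus within $\ell_0$ of a point. A point affects at most two adjacent differences, with weights summing to one, so it causes at most one detection.

Call the window *clean* if all its jumps have modulus at least $\rho^{0.02}$. In a clean window, each point causes exactly one detection. Its channel is correct, and its amplitude has error $O^*(\rho^{0.05})$.

The densities are bounded. Hence, given points that satisfy condition 1, the window fails to be clean with probability $O^*(\rho^{0.02})$.

**Part 4: Increment errors.** Put $\eta_b=\chi_b(\hat\Delta_b-\Delta_b)$ for $b\ge1$. We show that
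$$\eta_b=\omega_b+\xi_b,\qquad E\,\omega_b\omega_b^T\preceq\rho B(\mathcal D+o(1)I),\qquad E|\xi_b|^2=o(\rho B). \tag{13}$$
Here $\omega_b$ is linear in the noises $\varepsilon_j$ of block $b$, with coefficients depending only on the points in the neighbourhood.

Suppose condition 1 holds and the block is not crowded. Fix a unit vector $\tilde c$. Let $\Phi$ solve (5) with the true points and channels, and let $\tau_j$ be the true gaps. Its minimum value is $\mathcal Q=\rho\,\mathcal E^0_{\mathcal T}(\Pi^T\tilde c)$, where $\mathcal T$ is block $b$ in slow time. Using minimum-norm values shows that $\mathcal Q=O^*(1/g_b)$.

Let $\bar\varepsilon^{(j)}$ be the noise mean on the $j$-th true segment. Define $\eta_b^{\rm or}$ by
$$\tilde c^T\eta_b^{\rm or}=-\sum_j(\Phi_{j+1}-\Phi_j)^T\bar\varepsilon^{(j)}.$$
Set $\eta_b^{\rm or}=0$ if condition 1 fails or the block is crowded. On $\Omega_b$, we have $\eta_b^{\rm or}=O^*(g_b^{-1/2})$.

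*Clean windows.* Suppose $\chi_b=1$ and the window is clean. Let $s_j$ be the value of $\Gamma d$ on segment $j$. Every feasible sequence in (5) satisfies
$$\tilde c^T\Delta_b=\sum_j\Phi_j^T(s_j-s_{j-1})=-\sum_j(\Phi_{j+1}-\Phi_j)^Ts_j.$$
The location errors are at most $\ell_0$, so
$$\bar\nu^{(j)}=s_j+\bar\varepsilon^{(j)}+O^*(\ell_0/\tau_j).$$

The estimated and true versions of (5) have the same constraints. Their weights differ by a relative amount $x=O(\ell_0/g_b)=O(\rho^{0.3})$. Subtracting the first-order conditions shows that their minimizers differ by $O(x\sqrt{\mathcal Q})$ in the energy norm. By Cauchy–Schwarz and $\ell_0/\sqrt{g_b}=O(\rho^{0.1})$,
$$\tilde\Delta_b-\Delta_b=\eta_b^{\rm or}+O^*(\rho^{0.1}g_b^{-1/2}).$$

Every scale used in Step 3 is at most $(g_b+2\ell_0)/4\le g_b/3$. By (11), all these balls contain $\tilde\Delta_b$, so $\hat\Delta_b=\tilde\Delta_b$.

*Other windows.* If $\chi_b=1$ but the window is not clean, Part 3 still gives $\hat g_b\ge g_b/2$. Step 3 then uses a scale in $(g_b/16,g_b/8]$ and all smaller scales. By (11) and Lemma 3,
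$$|\hat\Delta_b-\Delta_b|\le8\Lambda^2/\sqrt{g_b}.$$

Failures of conditions 2 and 3 contribute negligibly to the second moment of $\eta_b^{\rm or}$. Combining the two cases with (10), we obtain
$$E|\eta_b-\eta_b^{\rm or}|^2=O^*(\rho^{1.2}+\Lambda^4\rho^{1.02})=o(\rho).$$

Let $\omega_b$ be the part of $\eta_b^{\rm or}$ due to noise samples in block $b$. Given the points, the variance of $\tilde c^T\omega_b$ is $1+o(1)$ times the energy inside that block of the linear interpolant of $\Phi$. It is therefore at most $(1+o(1))\rho\,\mathcal E^0_{\mathcal T}$.

The remaining part has variance at most $(1+o(1))\rho(\mathcal E^0_{\mathcal T}-\mathcal E_{\mathcal T})$, because the energy inside the block is at least $\rho\,\mathcal E_{\mathcal T}$. Lemma 2 with $Z=L^2$, together with $U^T\Pi^T=I$, proves (13).

**Part 5: Anchor errors.** Let the $i$-th entry of $\bar l_b$ be the mean of the levels drawn by channel $i$ in block $b$, or zero if there are none. With exact amplitudes, the vector formed in Step 4 is $d_{k_b}-\bar l_b$. Put
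$$\mu_b=\chi_b(o_b-\theta_b)=-\Pi\bar l_b+\zeta_b.$$
Then $|\mu_b|\le2\Lambda$.

If $\chi_b=1$ and the window is clean, then $\zeta_b=O^*(\rho^{0.05})$. The opposite event has probability $O^*(\rho^{0.02})$, and $\bar l_b$ has bounded fourth moment. Hence
$$E|\zeta_b|^2=O^*(\Lambda^2\rho^{0.01})=o(1/B). \tag{14}$$
The number of levels drawn by channel $i$ is Poisson with mean $\lambda_iB\to\infty$. Therefore
$$\operatorname{Cov}(\Pi\bar l_b)=\frac{M^{-1}+o(1)}B. \tag{15}$$

The variables $\eta_b,\xi_b,\mu_b,\zeta_b$ depend only on the neighbourhood of block $b$. They are thus independent at block distance five or more. They change sign when all levels and noises change sign, so they have mean zero.

**Part 6: Fusion.** We have
$$z_b-\theta_0=(o_b-\theta_b)+\sum_{a<b}(\hat\Delta_a-\Delta_a),\qquad\sum_{b>a}W_b=A^a\quad(0\le a<\bar b).$$
On $\Omega$, if no block is crowded, $\tilde\theta-\theta_0$ therefore equals
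$$V:=\sum_{b=1}^{\bar b}W_b\mu_b+\sum_{a=0}^{\bar b-1}A^a\eta_a.$$

Put $\alpha=B\sqrt\rho\to0$. The eigenvalues of $PM$ are positive. It follows that $W_{\bar b}$ is negligible, $\sum_b\|W_b\|^2=O(\alpha)$ and $\sum_a\|A^a\|^2=O(1/\alpha)$. By finite-range dependence and (12)–(14), the terms involving $\zeta_b$, $\xi_a$ and $\eta_0$ have mean square $o(\sqrt\rho)$.

Given the points, all $\bar l_b$ and $\omega_a$ are independent and centred. By (4), (13) and (15), each of their two sums has covariance at most
$$\sqrt\rho\int_0^\infty e^{-PMu}\,\mathcal D\,e^{-MPu}\,du+o(\sqrt\rho)I.$$
The integral solves $PMX+XMP=\mathcal D$, so it equals $P/2$. Thus
$$E|V|^2\le(\kappa_\sigma+o(1))\sqrt\rho. \tag{16}$$

**Part 7: The final clamp.** Let $b^*$ be the least crowded index in $\{1,\dots,\bar b\}$, with $b^*=\infty$ if there is none. On $\Omega$, for $q<b^*$, the centre of ball $q$ in Step 5 has error $X_q+X'_q$, where
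$$X_q=\frac1q\sum_{b=1}^q\mu_b,\qquad X'_q=\sum_{a=0}^{q-1}\Big(1-\frac aq\Big)\eta_a.$$

Apply Hoeffding's inequality on each residue class modulo five. Except with negligible probability, $|X_q|\le\Lambda^2/(2\sqrt q)$ for all $q$ in use. If ball $q<b^*$ is wrong, its centre then has error at most $2|X'_q|$. By (12) and (13),
$$\sum_qE|X'_q|^2=O^*(\rho^{0.55}+\Lambda^4\rho)=o(\sqrt\rho).$$

If $b^*=\infty$, Lemma 3 gives
$$|\hat\theta-\theta_0|^2\le|V|^2+16\sum_q|X'_q|^2.$$

If $1<b^*\le\bar b$, apply Lemma 3 to the largest $q<b^*$ in use. It gives
$$|\hat\theta-\theta_0|^2\le C\Lambda^4\big(1/b^*+\rho^{0.45}\big)+16\sum_q|X'_q|^2.$$
This bound also holds for $b^*=1$, because the last ball has radius $\Lambda^2$ and its centre has error at most $2\Lambda+2\Lambda^2$.

The expected contribution of the first term is at most
$$\sum_{b=1}^{\bar b}O^*(\rho^{0.6})\Lambda^4\big(1/b+\rho^{0.45}\big)=O^*(\Lambda^4\rho^{0.55})=o(\sqrt\rho).$$

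Finally, $d_k=U\theta_0+Y\Gamma d_k$, and on $\Omega$ the last projection in Step 6 cannot increase the error. Combining these bounds with (12) and (16) proves the theorem.

### 7.6 Proof of Corollary 2

Let $\hat x_k^0$ be the nominal Kalman estimate. As in Appendix 7.1,
$$x_k=\hat x_k^0+\tilde x_k+\sum_{j\ge1}(I-KH)\bar F^{j-1}Gd_{k-j},$$
where $\tilde x_k\sim\mathcal N(0,P_\infty)$ is independent of $d$ and $\varepsilon_{1:k}$. Omit $\tilde x_k$ and replace $d_{k-j}$ by the output of Algorithm 1. Independence, Minkowski's inequality and Theorem 3 give the stated error.
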